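# Sharp convergence rates in curve estimation under a moment condition on the noise

Claude

*Autonomous unpublished manuscript*

We estimate the image of a constant-speed curve $g$ from observations $X_i=g(U_i)+\xi_i$. The $U_i$ are independent, with laws bounded below by a multiple of the Lebesgue measure. The errors may depend on the $U_i$ and have $L^q$ norm at most a known, small level $m$. If $g$ is injective with positive reach and $n$ is large, our estimator has error $O(m^{2q/(2q+1)}+(\log n/n)^2)$ outside two end pieces of length $O(m^{q/(q+1)}+1/n)$. Without injectivity or reach, it still attains the rate obtained by Delattre and Fischer under these assumptions. For independent observations, a fixed lower bound on the reach and $m\to0$, we find the minimax Hausdorff risk, with its exact constant, for closed curves and closed manifolds. For open curves we find its order, and its exact constant when $nm^{q/(q+1)}$ tends to $0$ or $\infty$.

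Keywords – Curve estimation, additive noise, reach, exact minimax constant, optimal recovery.

2020 Mathematics Subject Classification: 62G05, 62C20

## 1 Introduction

### 1.1 A first look at the main results

Let $n\ge2$ and $d\ge2$. Suppose that we observe, in $\mathbb R^d$,
$$X_i=g(U_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$
The unknown curve $g$ has constant speed and length $L$, and the $U_i$ are independent with laws $\mu_i\ge c\lambda$ on $[0,1]$. The errors need not be centered or independent of the $U_i$. We only know a level $s$ that bounds their empirical $L^q$ norm with high probability.

Delattre and Fischer (2024, Theorem 3.1) treat injective curves with reach at least $r$. They show that a length-constrained principal curve estimates $\mathrm{Im}\,g$ in Hausdorff distance at the rate $s^{q/(q+1)}+\log n/n$, with a constant growing with $d$ and $L/r$.

Our first result improves this theorem using the same information, namely $s$. Their bound is attained without injectivity or reach, and with no dependence on $d$. Under their geometric assumptions, and once this bound is small, the error drops to
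$$s^{2q/(2q+1)}+(\log n/n)^2$$
except for two end pieces, of length $O(s^{q/(q+1)}+1/n)$, which the estimator may miss.

We then show that both rates are optimal and compute the best constants. Let the observations be independent, with $E|\xi_i|^q\le m^q$, $m\to0$ and $c<1$. Consider curves with reach at least $r$ and length between $r$ and $L$, and set $a=c/L$. For open curves, if $nm^{q/(q+1)}\to\infty$, the minimax risk is equivalent to
$$\Big(\frac{(q+1)m^q}{2a}\Big)^{1/(q+1)}.$$
For closed curves, with $L>2\pi r$ and no relation imposed between $m$ and $n$, it is equivalent to
$$\max\Big\{\Big(\frac{m^q}{aJ\sqrt r}\Big)^{2/(2q+1)},\ \frac1{16r}\Big(\frac{\log n}{an}\Big)^2\Big\},$$
where $J$ is the value of a variational problem. Thus the two sources of error do not add up, even when they are comparable. This last result is proved for closed manifolds of any dimension.

For open curves with $m^{q/(q+1)}\asymp1/n$, we obtain the order of the risk but not its constant. We make no claim about computational cost.

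### 1.2 Related work

Without noise, the minimax rate for closed $k$-dimensional manifolds with positive reach is $(\log n/n)^{2/k}$ (Genovese et al., 2012b; Kim and Zhou, 2015). Aamari et al. (2023) allow a boundary, which gives the upper bound $\log n/n$ for open curves. For perpendicular noise bounded by $\sigma$, Aamari and Levrard (2019) obtain an additional term of order $\sigma$; see also Divol (2021). This corresponds formally to $q=\infty$ in our results. Faster rates are available for structured noise, for instance uniform on the normal space (Genovese et al., 2012a) or isotropic (Li and Yao, 2026). These models do not cover errors subject only to a moment bound.

Such errors amount to a Wasserstein perturbation of the design. This is the setting of the distance to a measure of Chazal et al. (2011), used for denoising by Buchet et al. (2017). Our preliminary estimator is a variant of that idea. The fit criterion and the argument of Lemma 3.2 are adapted from Delattre and Fischer (2024).

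The link between exact minimax constants and optimal recovery is classical in regression (Korostelev, 1993; Donoho, 1994). So is the use, in optimal recovery, of a center of all objects compatible with the data (Micchelli and Rivlin, 1977). Our lower bounds for manifolds perturb a flat face, as in Genovese et al. (2012a), and use many bumps to obtain the logarithm, as in Kim and Zhou (2015).

### 1.3 Organization of the paper

Section 2 contains the notation, the geometric facts we use, and the model. Section 3 gives the estimator and its nonasymptotic bounds. Section 4 is devoted to the minimax risk.

## 2 Notation and the model

### 2.1 Notation and first definitions

We write $\lambda$ for the Lebesgue measure, $\alpha_k$ for the volume of the unit ball of $\mathbb R^k$, $B(x,\rho)$ for open balls, $d_H$ for the Hausdorff distance, and $A\oplus\rho=\{x:d(x,A)\le\rho\}$. We fix $q\in[1,\infty)$ and set
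$$\|z_i\|_n=\Big(\frac1n\sum_{i=1}^n|z_i|^q\Big)^{1/q},\qquad\Delta_n(A)=\|d(X_i,A)\|_n.$$

An *arc* is the image of a continuous injective map on $[0,1]$. A *closed $k$-manifold* is a compact connected $k$-dimensional $C^1$ submanifold without boundary. The reach of a compact set $A$ is the supremum of the $\rho$ such that each $x\in A\oplus\rho$ has a unique nearest point $\pi_A(x)$ in $A$.

Let $A$ be an arc or a closed manifold with reach at least $r$, intrinsic distance $d_A$ and tangent linear spaces $T_xA$. We use the following facts.

- **(R1)** For $H<r$, $\pi_A$ is $r/(r-H)$-Lipschitz on $A\oplus H$.
- **(R2)** If $0<d(x,A)<r$, $p=\pi_A(x)$ and $v=(x-p)/|x-p|$, then $B(p+rv,r)$ misses $A$.
- **(R3)** For $x,y\in A$, $d(y-x,T_xA)\le|y-x|^2/(2r)$. Equivalently, $B(x+rv,r)$ misses $A$ for every unit vector $v\perp T_xA$. For closed manifolds, this characterizes reach at least $r$.
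- **(R4)** If $x,y\in A$ and $|x-y|<2r$, then $d_A(x,y)\le2r\arcsin\frac{|x-y|}{2r}\le\frac\pi2|x-y|$. The first inequality characterizes reach at least $r$, so subarcs inherit this property. Moreover, $A$ meets each closed ball of radius less than $r$ in a connected set.
- **(R5)** On a closed manifold, the angle between $T_xA$ and $T_yA$ is at most $d_A(x,y)/r$. The arc-length parameterization of an arc has a $1/r$-Lipschitz derivative.

For (R1)–(R3), see Federer (1959, Theorems 4.8 and 4.18). For (R4), see Boissonnat et al. (2019, Theorem 1 and Corollary 1). The first part of (R5) is in Lieutier and Wintraecken (2026, Theorem 4 of the arXiv version). For the second part, (R4) and the parallelogram law show that second differences of step $u$ are $O(u^2)$. Hence the derivative is Lipschitz, and (R3) bounds the second derivative by $1/r$ almost everywhere.

If $|v|=1$ and $B(p+\rho v,\rho)$ misses $A$, then for every $x$,
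$$d(x,A)\ge\rho-|x-p-\rho v|\ge\langle x-p,v\rangle-\frac{|x-p|^2}{2\rho}.\tag{2.1}$$

We also use Chernoff's bound: a sum $Z$ of independent Bernoulli variables with $EZ\ge\mu$ satisfies
$$P(Z\le y\mu)\le e^{-\mu(1-y+y\log y)}\le e^{-\mu(1-y)^2/2},\qquad0<y<1.\tag{2.2}$$

### 2.2 Description of the model

In (1.1), $g:[0,1]\to\mathbb R^d$ has length $L=\mathscr L(g)>0$ and is $L$-Lipschitz. We set
$$\Gamma=\mathrm{Im}\,g,\qquad\gamma(t)=g(t/L),\qquad V_i=LU_i,\qquad a=c/L.$$
The $V_i$ are independent, with laws at least $a\lambda$ on $[0,L]$. In Section 3, the only assumption on the noise is that, for some known $s>0$ and some $\varepsilon\in(0,1/2]$,
$$P(\|\xi_i\|_n>s)\le\varepsilon.\tag{2.3}$$
The level $s$ of Delattre and Fischer (2024) satisfies (2.3), by their Lemma 3.1. If we only know that $E|\xi_i|^q\le m^q$, Markov's inequality allows $s=m\varepsilon^{-1/q}$.

## 3 Faster estimation

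### 3.1 Definition of the estimator and upper bounds in Hausdorff distance

Call a set $A$ *admissible* if $\Delta_n(A)\le s$. The estimator is built in three steps.

1. Let $\omega(x)=\max\{h\ge0:\|(h-|X_i-x|)_+\|_n\le s\}$, so that $\omega\ge s$. Among admissible images of curves, choose $\tilde\Gamma$ minimizing $\sup_{\tilde\Gamma}\omega$ up to a factor $2$.

2. Among admissible arcs, choose $\hat A$ whose reach $\hat r$ is at least half the supremum. Let $\beta:[0,\hat\ell]\to\hat A$ be its arc-length parameterization, and set
$$t_-=\max\{t:\Delta_n(\beta[t,\hat\ell])\le3s\},\qquad t_+=\min\{t:\Delta_n(\beta[0,t])\le3s\}.$$
Let $A_\circ$ be the part of $\hat A$ between $\beta(t_-)$ and $\beta(t_+)$.

3. Set $\hat\Gamma=A_\circ$ if $d_H(A_\circ,\tilde\Gamma)\le\hat r$, and $\hat\Gamma=\tilde\Gamma$ otherwise.

The supremum in step 2 is positive, since some smooth arc contains the data. If it is infinite, consider admissible arcs with reach tending to infinity. By (R3), their points nearest to the $X_i$ converge along a subsequence to collinear points. A segment is then admissible, and $\hat r=\infty$.

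Set $\delta=8\log(n/\varepsilon)/(an)$ and, for $r>0$,
$$F_0=4s+\Big(\frac{2(q+1)(4s)^q}a\Big)^{\frac1{q+1}}+2\delta,$$
$$F_{\rm int}=\max\Big\{\Big(\frac{68(18s)^q}{a\sqrt r}\Big)^{\frac2{2q+1}},\ \frac{(68\delta)^2}r\Big\},$$
$$F_{\rm end}=\max\Big\{2\Big(\frac{2(4s)^q}a\Big)^{\frac1{q+1}},\ \frac{16\log(2/\varepsilon)}{an},\ F_{\rm int}\Big\}.$$

**Theorem 3.1.** *In the model of Section 2.2, the following statements hold on an event of probability at least $1-3\varepsilon$.*

*(i) $d_H(\hat\Gamma,\Gamma)\le3F_0$.*

*(ii) Suppose that $g$ is injective, $\mathrm{reach}(\Gamma)\ge r$ and $18F_0\le r\le L$. Then $\hat\Gamma$ is an arc and $d_H(\hat\Gamma,\Gamma)\le F_{\rm end}$. Moreover,*
$$d_H(\hat\Gamma,\Gamma_\circ)\le F_{\rm int},$$
*where $\Gamma_\circ$ is obtained from $\Gamma$ by removing a length at most $\pi F_{\rm end}$ at each end.*

The condition $r\le L$ can be ensured by decreasing $r$. The quantity $F$ in Theorem 3.1 of Delattre and Fischer (2024) satisfies $F_0\le2F$, and their bound is at least $(3+d\alpha_d/\alpha_{d-1})F\ge(3+\pi)F$. So (i) alone is always smaller than their bound.

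We also obtain a rate for the length, for which they prove consistency.

**Proposition 3.1.** *On the same event, under the assumptions of (ii),*
$$|\mathscr L(\hat\Gamma)-L|\le2\pi F_{\rm end}+3LF_{\rm int}/r.$$

### 3.2 Proof of Theorem 3.1

Say that points $t_1,\dots,t_n\in[0,\ell]$ are *$\delta$-spread* if their empirical measure $\nu_n$ satisfies $\nu_n(I)\ge\frac a2(|I|-2\delta)$ for every interval $I\subset[0,\ell]$.

**Lemma 3.1.** *Independent variables $V_1,\dots,V_n$ with laws at least $a\lambda$ on $[0,\ell]$ are $\delta$-spread with probability at least $1-\varepsilon$.*

*Proof.* There are at most $n$ intervals $((j-1)\delta,j\delta)$ in $[0,\ell]$, because $a\ell\le1$. By (2.2), each contains at least $an\delta/2$ points, except with probability $e^{-an\delta/8}=\varepsilon/n$. An interval $I$ contains at least $|I|/\delta-2$ of them. □

**Lemma 3.2.** *If the $V_i$ are $\delta$-spread, every 1-Lipschitz function $D:[0,L]\to[0,\infty)$ with $\|D(V_i)\|_n\le4s$ satisfies $\max D\le F_0$.*

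*Proof.* Let $H=\min(\max D,L)$. Since $D\ge\max D-L$, we have $\max D\le H+4s$. For $0<y<H$, we have $D\ge y$ on an interval of length $H-y$. Hence
$$(4s)^q\ge\int_0^Hqy^{q-1}\frac a2(H-2\delta-y)_+\,dy=\frac{a(H-2\delta)_+^{q+1}}{2(q+1)}.\qquad□$$

The faster rate comes from the next lemma. A transverse discrepancy $H$ between two arcs persists over a length of order $\sqrt H$, rather than $H$.

**Lemma 3.3.** *Let $\gamma[0,\ell]$ and $A$ be arcs with reach at least $\rho$, where $\rho\le\ell$ and $\gamma$ has unit speed. Let $\nu_n$ be the empirical measure of $\delta$-spread points of $[0,\ell]$. Assume that $D=d(\gamma(\cdot),A)\le\rho/9$. Fix $t$, set $p=\pi_A(\gamma(t))$, and suppose that either*

*(a) $H=d(\gamma(t)-p,T_pA)$, or*

*(b) $0<t<\ell$ and $H=D(t)=\max D$.*

*If $H\ge9D(t)^2/\rho$, which is automatic when $H=D(t)$, then*
$$H\le(48\delta)^2/\rho\qquad\text{or}\qquad\nu_n(D\ge2H/9)\ge a\sqrt{\rho H}/48.$$

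*Proof.* Assume $H>0$. Choose a unit vector $v$ with $\langle\gamma(t)-p,v\rangle=H$, orthogonal to $T_pA$ in case (a). Set $b=\langle\gamma'(t),v\rangle$.

In case (a), (2.1) holds for both $v$ and $-v$, by (R3). In case (b), it holds for $v$, by (R2). The function $u\mapsto\rho-|\gamma(t+u)-p-\rho v|$ is then at most $H$, with equality at $0$, so its derivative $b$ at $0$ vanishes.

Let $w=\sqrt{\rho H}/3$, so that $D(t)\le w\le\ell/2$. In both cases, (2.1) and (R5) give, for $|u|\le w$ with $t+u\in[0,\ell]$,
$$D(t+u)\ge|H+bu|-\frac{w^2}{2\rho}-\frac{(2w)^2}{2\rho}=|H+bu|-\frac{5H}{18}.$$
Reversing the orientation if needed, assume $t+w\le\ell$. If $b\ge-2H/w$, then $H+bu\ge H/2$ on $[0,w/4]$. Otherwise, $H+bu\le-H/2$ on $[3w/4,w]$.

So $D\ge2H/9$ on an interval $I$ of length $\sqrt{\rho H}/12$. Either $|I|\le4\delta$, or $\nu_n(I)\ge a|I|/4$. □

We now work on the event where $\|\xi_i\|_n\le s$ and the $V_i$ are $\delta$-spread. Then $\Gamma$ is admissible. By Minkowski's inequality and Lemma 3.2,
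$$\Delta_n(A)\le3s\ \Longrightarrow\ \|d(\gamma(V_i),A)\|_n\le4s\ \Longrightarrow\ \Gamma\subset A\oplus F_0.\tag{3.1}$$

**1. The preliminary estimator.** Since $(d(x,\Gamma)-|X_i-x|)_+\le d(X_i,\Gamma)$, we have $d(x,\Gamma)\le\omega(x)$ for all $x$. For $x\in\Gamma$, Lemma 3.2 applied to $(\omega(x)-|\gamma(\cdot)-x|)_+$ gives $\omega(x)\le F_0$. Thus $\omega\le2F_0$ on $\tilde\Gamma$. With (3.1), this yields $d_H(\tilde\Gamma,\Gamma)\le2F_0$. If $\hat r\le F_0$, statement (i) follows from the definition of $\hat\Gamma$.

**2. The trimmed arc.** Suppose that $\hat r>F_0$. The set $\pi_{\hat A}(\Gamma)$ is connected, so it equals some $\beta[u,v]$. Moreover,
$$d(X_i,\pi_{\hat A}(\Gamma))\le2|\xi_i|+d(X_i,\hat A).$$
Hence $\Delta_n(\beta[u,v])\le3s$, which gives $t_-\ge u$ and $t_+\le v$.

Let $A_-=\beta[t_-,\hat\ell]$ and $A_+=\beta[0,t_+]$. For $x\in\Gamma$, the closed ball with center $x$ and radius $d(x,A_-)\vee d(x,A_+)\le F_0$ meets both sets. Its intersection with $\hat A$ is connected, by (R4). So this ball meets $A_\circ$, and contains it if $t_-\ge t_+$. In particular,
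$$d(x,A_\circ)\le d(x,A_-)\vee d(x,A_+)\le F_0.\tag{3.2}$$
If $t_-<t_+$, then $A_\circ\subset\pi_{\hat A}(\Gamma)\subset\Gamma\oplus F_0$. In all cases $d_H(A_\circ,\Gamma)\le F_0$, which completes the proof of (i).

**3. The transverse error.** Under the assumptions of (ii), $\hat r\ge r/2\ge9F_0$, so $\hat\Gamma=A_\circ$. If $t_-\ge t_+$, the endpoints of $\Gamma$ would be within $2F_0$ of each other, and (R4) would give $L\le\pi F_0$. Therefore $t_-<t_+$.

By (3.1), Lemma 3.3 applies with $\rho=r/2$ to each of $\hat A$, $A_-$ and $A_+$. Its second alternative implies $(2H/9)^qa\sqrt{\rho H}/48\le(4s)^q$. Since $48\sqrt2<68$, both alternatives give $H\le F_{\rm int}$.

A point $p$ of $A_\circ$ other than an endpoint equals $\pi_{\hat A}(\gamma(t))$ for some $t$, and $\gamma(t)-p\perp T_p\hat A$. Case (a) thus gives
$$|\gamma(t)-p|\le H_*:=F_{\rm int}\wedge F_0.\tag{3.3}$$
Consequently, the connected set $\Gamma_\circ=\pi_\Gamma(A_\circ)$ satisfies $d_H(A_\circ,\Gamma_\circ)\le H_*$.

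**4. The ends.** Let
$$y=\max\Big\{\Big(\frac{2(4s)^q}a\Big)^{\frac1{q+1}},\frac{8\log(2/\varepsilon)}{an}\Big\}\le F_0\le L.$$
By (2.2), with probability at least $1-\varepsilon$, both $[0,y]$ and $[L-y,L]$ contain at least $any/2$ of the $V_i$. Assume this too, and let $D=d(\gamma(\cdot),A_\pm)$.

If $D(0)>2y$ or $D(L)>2y$, then $\|D(V_i)\|_n^q>ay^{q+1}/2\ge(4s)^q$, contradicting (3.1). If $D$ attains its maximum in $(0,L)$, case (b) bounds this maximum by $F_{\rm int}$. So $\max D\le F_{\rm end}$, and (3.2) and (3.3) give $d_H(A_\circ,\Gamma)\le F_{\rm end}$.

Finally, the endpoints of $\Gamma$ are within $2(F_{\rm end}\wedge F_0)$ of $\Gamma_\circ$. By (R4), each removed piece has length at most $\pi F_{\rm end}$. □

### 3.3 Proof of Proposition 3.1

By (R1) applied to $\pi_\Gamma$,
$$\mathscr L(\hat\Gamma)\ge(1-H_*/r)\mathscr L(\Gamma_\circ)\ge L-2\pi F_{\rm end}-LH_*/r.$$
By (3.3), $\hat\Gamma$ is contained in the image under $\pi_{\hat A}$ of $\Gamma\cap(\hat A\oplus H_*)$. Since $H_*\le r/18$, (R1) gives $\mathscr L(\hat\Gamma)\le L/(1-2H_*/r)\le L+3LH_*/r$. □

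## 4 Exact minimax risk

### 4.1 Definition of the risk and asymptotic equivalents

Fix $d$, $c\in(0,1)$, $\varepsilon\in(0,1/2)$ and $r,L>0$, and set $a=c/L$. From now on, $L$ is an upper bound for the length or volume of $\Gamma$. Let $m=m_n\ge0$ tend to $0$.

We consider models $X_i=Y_i+\xi_i$ in which:

- the pairs $(Y_i,\xi_i)$ are independent;
- $Y_i\in\Gamma$ has a law at least $c$ times the uniform law on $\Gamma$;
- $E|\xi_i|^q\le m^q$, and no higher moment is constrained.

The set $\Gamma$ ranges over one of two classes.

- For $L>r$, $\mathcal A$ consists of the arcs with reach at least $r$ and length in $[r,L]$.
- For $1\le k<d$ and $L>(k+1)\alpha_{k+1}r^k$, $\mathcal M_k$ consists of the closed $k$-manifolds with reach at least $r$ and volume at most $L$. The condition says that $L$ exceeds the volume of a $k$-sphere of radius $r$.

The minimax risk $\mathcal R_n$ of a class is the infimum of the $h$ for which some set-valued estimator satisfies $d_H(\hat\Gamma,\Gamma)\le h$ on an event of probability at least $1-\varepsilon$, in every such model. Estimators may depend on all the parameters above. No measurability is required of them.

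**Theorem 4.1.** *Let*
$$h_1=\Big(\frac{(q+1)m^q}{2a}\Big)^{\frac1{q+1}},\qquad h_2=\frac1{2an}\log\frac1{1-\sqrt{1-\varepsilon}}.$$
*As $n\to\infty$, we have $\mathcal R_n(\mathcal A)\ge(1-o(1))(h_1\vee h_2)$ and $\mathcal R_n(\mathcal A)=O(h_1\vee h_2)$. If $h_1/h_2$ tends to $0$ or $\infty$, then $\mathcal R_n(\mathcal A)\sim h_1\vee h_2$.*

Let $\mathcal W$ be the set of functions $\psi:\mathbb R^k\to\mathbb R$ with 1-Lipschitz gradient, and let
$$J=J_{q,k}=\inf\Big\{\int|\psi|^q:\psi\in\mathcal W,\ \psi(0)=1\Big\}.$$

**Theorem 4.2.** *For every sequence $m\to0$, as $n\to\infty$,*
$$\mathcal R_n(\mathcal M_k)\sim\max\Big\{\Big(\frac{m^q}{aJr^{k/2}}\Big)^{\frac2{2q+k}},\ \frac1{4r}\Big(\frac{\log n}{\alpha_kan}\Big)^{\frac2k}\Big\}.$$

For $k=1$, $J^{-2/(2q+1)}$ is the best constant in the inequality
$$\|f\|_\infty\le C\|f\|_q^{2q/(2q+1)}\|f''\|_\infty^{1/(2q+1)},$$
studied by Gabushin (1968). For $k=1$ and $q=2$, the proof of Lemma 4.3 gives $16\sqrt2/15\le J\le23/15$.

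### 4.2 Proof of Theorem 4.1

All our lower bounds follow from a counting argument.

**Lemma 4.1.** *Consider $M$ models of a class, defined on one probability space, whose sets are at mutual Hausdorff distances at least $2h$. Let $S$ be the number of distinct samples $(X_1,\dots,X_n)$ that they produce. If $ES<(1-\varepsilon)M$, then $\mathcal R_n\ge h$.*

*Proof.* Among models producing the same sample, an estimator has error less than $h$ in at most one. So it does so in at most $S$ models. Take expectations. □

**Lower bound due to the noise.** On a fixed line, take $\Gamma_0=[0,L]$ and $\Gamma_1=[2h_1,L]$. Let the $Z_i$ be i.i.d., with density $a$ on $[0,2h_1]$ and the remaining mass uniform on $\Gamma_1$. Take $Y_i=Z_i$ in the first model and $Y_i=Z_i\vee2h_1$ in the second. Both designs are allowed for large $n$, since $c<1$.

In both models, let $X_i$ be the midpoint of $Z_i$ and $Z_i\vee2h_1$. Then
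$$E|\xi_i|^q=a\int_0^{2h_1}(u/2)^q\,du=m^q.$$
Lemma 4.1 with $M=2$ and $S=1$ gives $\mathcal R_n\ge h_1$.

**Lower bound due to the sampling.** Fix $x>0$ with $(1-e^{-x})^2<1-\varepsilon$ and an integer $M_0$. Set $\theta=x/(an)$ and consider the segments $[j\theta,L-j'\theta]$, $0\le j,j'<M_0$.

Let the $Z_i$ be i.i.d., with density $c/(L-2M_0\theta)$ on $[0,L]$ and the remaining mass at $L/2$. Set $X_i=Y_i=Z_i$ if $Z_i$ lies in the segment, and $X_i=Y_i=L/2$ otherwise.

Changing $j$ to $j+1$ affects the sample only if $[j\theta,(j+1)\theta)$ contains some $Z_i$, and likewise for $j'$. These finitely many events are asymptotically independent, with limiting probability $1-e^{-x}$. Hence, for $M_0$ large,
$$\limsup ES\le\big(1+(M_0-1)(1-e^{-x})\big)^2<(1-\varepsilon)M_0^2.$$
So $\mathcal R_n\ge\theta/2$ for large $n$. Optimizing over $x$ gives $\mathcal R_n\ge(1-o(1))h_2$.

**Upper bounds.** Theorem 3.1, with $\varepsilon/3$ in place of $\varepsilon$ and $s=m(3/\varepsilon)^{1/q}\vee n^{-2}$, gives $\mathcal R_n=O(h_1\vee h_2)$.

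To obtain the constant, we take a center of all arcs compatible with the data. Consider positive sequences $h\to0$ and $s$ with $1/(nh)=O(1)$ and $s^q=O(h^{q+1})$. Set $\delta=16\log n/(an)$. An *explanation* is an arc $\gamma[0,\ell]\in\mathcal A$, parameterized at unit speed, together with $\delta$-spread points $t_i$ such that
$$\big\||X_i-\gamma(t_i)|\wedge2h\big\|_n\le s,\tag{4.1}$$
$$\|(2h-t_i)_+\|_n>2s,\qquad\|(2h-\ell+t_i)_+\|_n>2s.\tag{4.2}$$

**Lemma 4.2.** *Some curve is within Hausdorff distance $(1+o(1))h$ of all explanations, where $o(1)$ is uniform in the data.*

*Proof.* Let $(\gamma,(t_i))$ and $A$ be two explanations, and let $D=d(\gamma(\cdot),A)$. By (4.1), $\|D(t_i)\wedge2h\|_n\le2s$. Since $D$ is 1-Lipschitz, (4.2) forces $D(0)<2h$ and $D(\ell)<2h$. Also, $\nu_n(D\ge2h)=O(h)$, so $\max D=O(h+\delta)=o(1)$.

Lemma 3.3 therefore applies with $\rho=r$. Its conclusion gives
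$$H=O(\delta^2)\qquad\text{or}\qquad(H\wedge h)^q\sqrt H=O(h^{q+1}),$$
and in both cases $H=o(h)$. By case (b), any two explanations are at Hausdorff distance less than $2h$ for large $n$. By case (a), and since $9D^2/r=o(h)$, each point of one is within $o(h)$ of the tangent line to the other at its projection.

Fix an explanation $\gamma_0[0,\ell]$, and extend $\gamma_0$ to $\mathbb R$ along its end tangents. For $x$ in any explanation $A$, let $\gamma_0(t)$ be its projection on $\gamma_0[0,\ell]$, and set
$$\sigma(x)=t+\langle x-\gamma_0(t),\gamma_0'(t)\rangle.$$
The scalar product is zero for $0<t<\ell$, nonpositive for $t=0$ and nonnegative for $t=\ell$. Thus $\gamma_0(\sigma(x))$ is the projection of $x$ on the tangent line, and $|x-\gamma_0(\sigma(x))|=o(h)$. As $\sigma$ is continuous, $\sigma(A)$ is an interval $[\sigma_A^-,\sigma_A^+]$, and
$$d_H(A,\gamma_0[\sigma_A^-,\sigma_A^+])=o(h).$$
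By (R4), $\sigma_A^-=O(h)$ and $\sigma_A^+=\ell+O(h)$.

The function $\langle\gamma_0(\cdot),\gamma_0'(0)\rangle$ increases on $(-\infty,r/2]$, with derivative $1-o(1)$ at distance $O(h)$ from $0$. By (R4), $\gamma_0[r/2,\ell]$ stays at distance at least $r/\pi$ from $\gamma_0(0)$. So, if $\sigma_A^-<\sigma_{A'}^-$, the distance from $\gamma_0(\sigma_A^-)$ to $\gamma_0[\sigma_{A'}^-,\sigma_{A'}^+]$ is at least $\sigma_{A'}^--\sigma_A^--o(h)$.

It follows that the $\sigma_A^-$ lie in an interval of length $2h+o(h)$, and likewise for the $\sigma_A^+$. If $\sigma^-$ and $\sigma^+$ are the midpoints of these intervals, then $\gamma_0[\sigma^-,\sigma^+]$ has the required property. □

It remains to check that the true arc, with $t_i$ equal to the arc-length coordinate $V_i$ of $Y_i$, is an explanation with probability at least $1-\varepsilon$. By Lemma 3.1, the $V_i$ are $\delta$-spread with probability at least $1-1/n$. Fix $\eta>0$.

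If $h_1/h_2\to\infty$, take $h=(1+\eta)h_1$ and $s=(1+\eta)m$. The $q$-th power of the norm in (4.1) has mean at most $m^q$. Those in (4.2) have mean at least
$$a(2h)^{q+1}/(q+1)=(1+\eta)(2s)^q.$$
Each is an average of independent variables in $[0,(2h)^q]$, so its variance is at most $(2h)^q/n=o(m^q)$ times its mean. By Chebyshev's inequality, (4.1) and (4.2) hold with probability tending to $1$.

If $h_1/h_2\to0$, take $h=(1+2\eta)h_2$ and $s=\eta h_2n^{-1/q}/2$. Then $m/s\to0$, so (4.1) holds with probability tending to $1$, by Markov's inequality. Condition (4.2) holds as soon as both end intervals of length $2(1+\eta)h_2$ are occupied. With $x=2(1+\eta)anh_2$, this has probability at least
$$1-2(1-x/n)^n+(1-2x/n)^n\longrightarrow(1-e^{-x})^2>1-\varepsilon.$$

These bounds are uniform over the models. Letting $\eta\to0$ ends the proof. □

### 4.3 Proof of Theorem 4.2

We begin with an analytic lemma and a geometric one. Set $\Lambda=2^k\alpha_k$. Define $\psi_0(u)=1-|u|^2/2$ for $|u|\le1$, and $\psi_0(u)=(2-|u|)_+^2/2$ otherwise. This function belongs to $\mathcal W$.

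**Lemma 4.3.** *We have $0<J<\infty$, and the infimum defining $J$ can be restricted to compactly supported functions. If $\psi\in\mathcal W$ and $\psi(0)>1$, then*
$$\int|\psi|^q>J\qquad\text{and}\qquad\lambda(\psi\ne0)>\Lambda.$$

*Proof.* If $\psi\in\mathcal W$ and $\psi(0)=1$, then $\psi(u)+\psi(-u)\ge2-|u|^2$. Hence $\int(1-|u|^2/2)_+^q\,du\le J\le\int\psi_0^q$.

On each unit ball, $\psi$ is within $1/2$ of its tangent affine function at the center. So $\psi$ and $\nabla\psi$ are bounded if $\psi\in L^q$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1=\chi(0)$. Then $\psi\chi(\cdot/b)$ has a $(1+O(1/b))$-Lipschitz gradient as $b\to\infty$, and a dilation by $1+O(1/b)$ brings it into $\mathcal W$. This proves the claim on compact supports.

Now let $\psi(0)>1$. By scaling, $\int|\psi|^q\ge\psi(0)^{q+k/2}J>J$.

Let $Z=\{\psi=0,\nabla\psi=0\}$. Since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$, we have $\lambda(Z^c)=\lambda(\psi\ne0)$, which we may assume finite. Then $|\psi(u)|\le d(u,Z)^2/2\to0$ at infinity, so $\psi$ has a maximum point $u_0$. On the segment from $u_0$ to any $z\in Z$, the derivative is 1-Lipschitz and vanishes at both ends. Thus $\psi(u_0)\le|z-u_0|^2/4$, and $Z^c$ contains a ball of radius greater than $2$. □

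**Lemma 4.4.** *There is a constant $C$ with the following property. Let $A_0,A\in\mathcal M_k$, $0\in A_0$, $T=T_0A_0$ and $\rho\le r/C$. Suppose that $A_0\subset A\oplus(\rho^2/r)$. Then there is a $C^1$ map $f:T\cap B(0,\rho)\to T^\perp$, with $\|Df\|\le C\rho/r$, whose graph lies in $A$ and contains $A\cap B(0,\rho)$.*

*Proof.* Choose $x\in A$ with $|x|\le\rho^2/r$. Suppose first that $T_xA$ makes an angle $O(\rho/r)$ with $T$. By (R3)–(R5), so do all tangent spaces and chords of $A\cap B(0,3\rho)$. This set is therefore a $C^1$ graph with slope $O(\rho/r)$ over an open set $\Omega\subset T$.

Its points above $B(0,\rho)$ have norm at most $2\rho$. By compactness, the nonempty set $\Omega\cap B(0,\rho)$ is also closed in $T\cap B(0,\rho)$, so it is the whole ball. In particular, the lemma holds for $A=A_0$.

In general, let $e\in T$ be a unit vector. The graph representing $A_0$ provides a point of $A_0$, and hence a point of $A$, within $O(\rho^2/r)$ of $\rho e/2$. By (R3) at $x$, $d(e,T_xA)=O(\rho/r)$. This is the required angle bound. □

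**Lower bounds.** Fix $\eta\in(0,1)$. Choose $r_0>r$ and a $k$-dimensional disc in $\mathbb R^{k+1}$ such that the boundary $\Gamma_*$ of its $r_0$-enlargement has volume $L_*\in(L/(1+\eta),L)$. By (R3), $\Gamma_*$ has reach at least $r_0$. It contains a flat face, which we identify with a disc of $\mathbb R^k$ centered at $0$.

Choose $a'$ with $c/L_*<a'<\min\{1/L_*,(1+\eta)a\}$. Let the $Z_i$ be i.i.d., with density $a'$ on $\Gamma_*$ and the remaining mass at a point outside the face.

Let $f$ have a $1/r$-Lipschitz gradient and be supported in the concentric disc of half the radius. Replace the face by the graph of $f$ to obtain $\Gamma_f$, and let $Y_i\in\Gamma_f$ be the point corresponding to $Z_i$.

This design is allowed, and $\Gamma_f\in\mathcal M_k$, if $f$ and $\nabla f$ are uniformly small. Indeed, the volume and density conditions hold by continuity. Inequality (R3) holds for two points of the graph by Taylor's formula, and for two points outside the perturbed region because it holds on $\Gamma_*$. The remaining pairs are at a distance bounded below, and for them it follows by continuity from $r_0>r$.

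*Noise.* Take a compactly supported $\psi\in\mathcal W$ with $\psi(0)=1$ and $\int|\psi|^q\le(1+\eta)J$. Define $h$ and $w=\sqrt{rh}$ by $(1+\eta)^2aJw^kh^q=m^q$. Take $f=\pm h\psi(\cdot/w)$, with $X_i=Z_i$ in both models. Then $E|\xi_i|^q\le m^q$. The slopes tend to $0$, so the two manifolds are at distance at least $(2-o(1))h$. Lemma 4.1 gives $\mathcal R_n\ge(1-o(1))h$.

*Sampling.* Define $w$ and $h=w^2/r$ by $p:=a'\Lambda w^k=(1-\eta)\log n/n$. Choose $M_0\asymp n/\log n$ disjoint balls $B(x_j,2w)$ in the smaller disc. Take $\xi_i=0$ and the $2^{M_0}$ functions
$$f=\sum_j\pm h\psi_0((\cdot-x_j)/w).$$
The manifolds are again at mutual distances at least $(2-o(1))h$. If $N_0$ balls contain no $Z_i$, then $S\le2^{M_0-N_0}$. Now $EN_0=M_0(1-p)^n\to\infty$, and $\mathrm{Var}\,N_0\le EN_0$ by negative correlation. So $E2^{-N_0}\to0$, and Lemma 4.1 gives $\mathcal R_n\ge(1-o(1))h$.

Letting $\eta\to0$ proves the lower bound in Theorem 4.2.

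**Upper bound.** Let $h$ be the maximum in the theorem, and set
$$w=\sqrt{rh},\qquad N=anw^k,\qquad K=\log\min(\log n,1/w),\qquad\tau=K^2h.$$
Then $nm^q\le JNh^q$ and $\Lambda N\ge\log n$. Moreover, $K\to\infty$, and every power of $K$ is negligible compared with $\log n$ and $1/w$. All estimates below are uniform in the model and the data.

**1. Explanations.** By Lemma 4.4, if $A\in\mathcal M_k$ and $x\in A$, then $\mathrm{vol}(A\cap B(x,\rho))\sim\alpha_k\rho^k$ uniformly as $\rho\to0$. Partition each $A$ into the Voronoi cells of a fixed maximal $w/K$-separated subset. For large $n$, the cells have diameter at most $2w/K$ and volume at least $\alpha_k(w/(3K))^k$. There are at most $n$ cells, and a ball of radius $O(Kw)$ meets $O(K^{2k})$ of them.

Given $y_1,\dots,y_n\in A$, set $e_i=|X_i-y_i|\wedge\tau$. A cell $Q$ is *deficient* if it contains fewer than $(1-1/K)an\,\mathrm{vol}(Q)$ of the $y_i$. It is *sparse* if it contains fewer than $an\,\mathrm{vol}(Q)/K$ of them. An index $i$ is *exposed* if $X_i$ is within $3Kw$ of a deficient cell.

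We now call $(A,(y_i))$ an *explanation* if:

- **(E1)** $\sum_ie_i^q\le(J+1/K)Nh^q$;
- **(E2)** $\sum_{i\text{ exposed}}e_i^q\le Nh^q/K^2$;
- **(E3)** every union of sparse cells with diameter at most $Kw$ has volume at most $(1+K^{-1/2})\Lambda w^k$;
- **(E4)** every ball of radius $41w$ centered on $A$ contains at least $\Lambda N$ of the $y_i$.

Condition (E2) says that little noise falls where the design is thin. It is the reason why the risk is a maximum of two terms.

**2. The truth is an explanation with probability tending to 1.** Take $A=\Gamma$ and $y_i=Y_i$. The sum in (E1) has mean at most $JNh^q$ and variance at most $\tau^qJNh^q$. So (E1) fails with probability at most $JK^{2q+2}/N\to0$.

A deficient cell stays deficient when $Y_i$ is deleted. By independence and (2.2), the probability that $i$ is exposed, given $(Y_i,\xi_i)$, is therefore at most
$$O(K^{2k})\exp(-\kappa N/K^{k+2})=o(K^{-2}),$$
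for a constant $\kappa>0$. The sum in (E2) thus has mean $o(Nh^q/K^2)$, and Markov's inequality applies.

There are at most $n2^{O(K^{2k})}$ unions of cells with diameter at most $Kw$. Consider one whose volume exceeds the bound in (E3). By (2.2), the probability that all its cells are sparse is at most
$$\exp\Big(-(1+K^{-1/2})\Big(1-\frac{1+\log K}K\Big)\log n\Big)\le n^{-1-1/(2\sqrt K)}.$$
A union bound gives (E3).

For (E4), choose one point in each cell. The ball of radius $40w$ around it contains on average at least $19\Lambda N$ of the $Y_i$. By (2.2), it contains fewer than $\Lambda N$ with probability at most $n^{-2}$. Every ball in (E4) contains one of these at most $n$ balls.

**3. Any two explanations are at distance $O(h)$.** Let $(A,(y_i))$ and $A'$ be explanations. Let $H=\max_Ad(\cdot,A')>0$ be attained at $x$. By (E1),
$$\sum_i(d(y_i,A')\wedge\tau)^q=O(Nh^q).$$
By (E4), and since $\tau/h\to\infty$, some $y_i\in B(x,41w)$ satisfies $d(y_i,A')=O(h)$. In particular, $H=O(w)$.

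Let $p=\pi_{A'}(x)$ and $v=(x-p)/H$. As in case (b) of Lemma 3.3, maximality gives $v\perp T_xA$. Then (2.1) and (R3) yield $d(y_i,A')\ge H-O(w^2)$. Hence $H=O(h)$.

**4. Reduction to a scalar function.** Fix $R_0>1$. When explanations exist, let
$$\hat\Gamma=\bigcap_A(A\oplus R_0h),$$
where $A$ ranges over the explanations. We claim that, for large $n$, every point of every explanation is within $R_0h$ of $\hat\Gamma$. With step 2, this gives $\mathcal R_n\le R_0h$ and proves the theorem.

Suppose that the claim fails for infinitely many $n$, at a point of an explanation $A_0$. Take this point as the origin, and identify $T=T_0A_0$ with $\mathbb R^k$. By step 3 and Lemma 4.4 with $\rho=5Kw$, each explanation $A$ is locally the graph of a map $f_A$ with slope $o(1)$. If $z=(t,z')\in T\times T^\perp$ and $|z|\le2Kw$, the nearest point to $z$ in $A$ lies on this graph. Therefore
$$|z'-f_A(t)|\le(1+o(1))\,d(z,A).\tag{4.3}$$

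The points $f_A(0)$, which include the origin, lie in no closed ball of radius $R_0h$. Otherwise the center of this ball would be a point of $\hat\Gamma$ within $R_0h$ of the origin. By compactness, finitely many of them already lie in no such ball.

Their smallest enclosing ball has radius $R>R_0h$, and its center $z_0$ is a convex combination of those on its boundary. So there are explanations $A_j$, with graph maps $f_j$, and weights $p_j\ge0$ summing to $1$, such that the vectors $u_j=(f_j(0)-z_0)/R$ satisfy
$$|u_j|=1,\qquad\sum_jp_ju_j=0.$$

Define $\Psi(t)=\sum_jp_j\langle u_j,f_j(t)\rangle$. Subtracting the same vector from all the $f_j(t)$ does not change $\Psi(t)$. Hence $\Psi(0)=R$ and, by (4.3),
$$|\Psi(\pi_Tz)|\le(1+o(1))\sum_jp_j\,d(z,A_j),\qquad|z|\le2Kw.\tag{4.4}$$
Taking $z\in A_0$ shows that $\Psi=O(h)$ on $B(0,Kw)$. Since the slopes are $o(1)$, (R3) gives
$$|f_j(t')-f_j(t)-Df_j(t)(t'-t)|\le(1+o(1))\frac{|t'-t|^2}{2r}.$$
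The scalar function $\Psi$ satisfies the same inequality, so its gradient is $(1+o(1))/r$-Lipschitz. By the Arzelà–Ascoli theorem, along a subsequence, $\psi_n=\Psi(w\,\cdot)/h$ converges locally uniformly to some $\psi\in\mathcal W$ with $\psi(0)\ge R_0>1$.

**5. Comparison with the residuals.** Along a further subsequence, one of the following cases always holds.

- *Case 1:* one of the $A_j$, say $A_1$, has no deficient cell meeting $B(0,Kw)$.
- *Case 2:* each $A_j$ has such a cell.

Let $y_i$ be the points of the explanation $A_1$, and $e_{ij}$ the residuals of $A_j$. Let $\varphi$ be continuous and compactly supported, with $0\le\varphi\le(|\psi|-\eta)_+^q$ for some $\eta>0$. Set
$$\Sigma=\frac1N\sum_{i:\,|y_i|<Kw}\varphi(\pi_Ty_i/w),\qquad I=\{i:|y_i|<Kw,\ e_{i1}<\tau\}.$$
By (E1), only $O(N/K^2)$ indices have $e_{i1}=\tau$.

For $i\in I$, we have $|X_i-y_i|<\tau=o(w)$. So $\varphi(\pi_Ty_i/w)\le|\psi_n(\pi_TX_i/w)|^q$ for large $n$. Also, $d(X_i,A_j)\le\tau+O(h)$ by step 3. Hence $d(X_i,A_j)\le(1+o(1))e_{ij}$, whether or not $e_{ij}=\tau$. Then (4.4) and Jensen's inequality give
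$$\Sigma\le\frac{1+o(1)}{Nh^q}\sum_jp_j\sum_{i\in I}e_{ij}^q+O(K^{-2}).\tag{4.5}$$

*Case 1.* The cells of $A_1$ have diameter $o(w)$, those meeting $B(0,Kw)$ are not deficient, and $\pi_T$ does not increase volume. Riemann sums therefore give $\liminf\Sigma\ge\int\varphi$. By (4.5) and (E1), $\int\varphi\le J$. Taking the supremum over $\varphi$ and $\eta$ yields $\int|\psi|^q\le J$, which contradicts Lemma 4.3.

*Case 2.* Every $i\in I$ is exposed in every $A_j$. By (4.5) and (E2), $\Sigma=O(K^{-2})$.

On the other hand, Lemma 4.3 provides a compact set $G\subset\{\psi\ne0\}$ with $\lambda(G)>\Lambda$. Choose $\varphi$ positive on $G$. The cells of $A_1$ meeting the graph above $wG$ have total volume at least $\lambda(G)w^k$, and their union has diameter $O(w)$. By (E3), those that are not sparse have total volume at least $(\lambda(G)-\Lambda-o(1))w^k$. They thus contain at least a positive constant times $N/K$ of the $y_i$. So $\liminf K\Sigma>0$, again a contradiction.

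This proves the claim of step 4, and the theorem. □

## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics*, 47:177–204, 2019.

E. Aamari, C. Aaron, and C. Levrard. Minimax boundary estimation and estimation with boundary. *Bernoulli*, 29, 2023.

J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *Journal of Applied and Computational Topology*, 3:29–58, 2019.

M. Buchet, T. K. Dey, J. Wang, and Y. Wang. Declutter and resample: towards parameter free denoising. In *Symposium on Computational Geometry*, 23:1–23:16, 2017.

F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11:733–751, 2011.

S. Delattre and A. Fischer. Convergence rates in curve estimation. Preprint, 2024.

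V. Divol. Minimax adaptive estimation in manifold inference. *Electronic Journal of Statistics*, 15, 2021.

D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields*, 99:145–170, 1994.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

V. N. Gabushin. Exact constants in inequalities between norms of derivatives of functions. *Mathematical Notes*, 4:624–630, 1968.

C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Minimax manifold estimation. *Journal of Machine Learning Research*, 13:1263–1291, 2012a.

C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *The Annals of Statistics*, 40:941–963, 2012b.

A. K. H. Kim and H. H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. *Electronic Journal of Statistics*, 9:1562–1582, 2015.

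A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, 38:737–743, 1993.

R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

A. Lieutier and M. Wintraecken. Manifolds of positive reach, differentiability, tangent variation, and attaining the reach. In *Symposium on Computational Geometry*, 2026. arXiv:2412.04906.

C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum, 1977.
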